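# Online routing and searching with many teams: linear speedup up to an additive polylogarithmic term

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how much faster several teams can find a hidden target on a damaged road network. An undirected edge-weighted graph with $n$ vertices is given. The target is at one of $\lambda$ known vertices, each with a search cost, and up to $k$ unknown edges are blocked. For one team, the optimal deterministic competitive ratio is known to be $2(k+\lambda)-1$. We consider $L$ identical teams that start together and minimize the time until detection. If all teams share their observations instantly, we give, for every $\varepsilon\in(0,1]$, a deterministic solution with competitive ratio $(2+\varepsilon)(k+\lambda-1)/L+O(\varepsilon^{-5}\log^4(n/\varepsilon))$ on every such graph. For deterministic solutions, the constant 2 cannot be lowered, and an additive term of $\Omega(\log n/\log\log n)$ is necessary. The case $\lambda=1$ shows that the known lower bound for the multi-agent $k$-Canadian Traveler Problem is asymptotically tight on general graphs whenever $k/L$ grows faster than $\log^4 n$. If only $S$ of the teams can transmit, we show that the optimal ratio is $\min\{(k+\lambda)/S,\ k+\lambda/L\}$, up to a factor $O(\log 2L)$ and an additive term $O(\log^4 n)$.

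**Keywords** Competitive analysis · Online blocked edges · Searching · Multiple teams · Canadian Traveler Problem

## 1 Introduction

A search after a disaster is rarely carried out by a single team. A planner therefore needs to know what additional teams will achieve. On an intact network, the teams can divide the possible locations of the target among themselves. On a damaged network, they must also divide the work of discovering which roads are closed. This is harder, because the routes to the target overlap. One closed road may stop all teams at once, and the detours they then take may overlap again.

Shiri and Tozan (2022) introduced the *Online Routing and Searching Problem with $k$ blocked edges* ($k$-ORSP) for one team and proved that its optimal deterministic competitive ratio is $2(k+\lambda)-1$. They proposed the study of several teams under different levels of communication. We show that, with complete communication, their bound can be divided by the number of teams on every network, up to a factor arbitrarily close to one and an additive term that is polylogarithmic in the size of the network.

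The problem, which we call the $(k,L)$-ORSP, is defined on a known simple undirected graph $G=(V,E)$ with $n$ vertices. Crossing an edge $e$ takes time $d_e\ge 0$. A static target is at an unknown vertex $v_*$ of a known set $V^t\subseteq V\setminus\{v_s\}$ of size $\lambda\geq1$, where $v_s$ is the source. Searching $v\in V^t$ takes a known time $s_v\ge0$ and reveals whether $v=v_*$. An unknown set $B$ of at most $k$ edges is permanently blocked, and $G-B$ is connected. A team sees that an edge is blocked when it visits one of its end-vertices. Our solutions do not need to know $k$.

There are $L$ teams, all at $v_s$ at time 0. They act simultaneously, may share edges and vertices, and may wait at vertices. A crossing or a search, once started, is completed. The cost of a solution is the time at which some team completes a search of $v_*$. We use the two communication levels of Zhang et al. (2013).

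- Under *complete communication*, every observation is immediately known to all teams.
- Under *limited communication*, $S\ge 1$ teams are *senders*, whose observations are immediately known to all teams. The other $L-S$ teams are *receivers*, which never pass information to another team.

**Table 1** Notation for the $(k,L)$-ORSP

| Notation | Description |
|---|---|
| $G=(V,E)$, $n$ | input graph and its number of vertices |
| $v_s$ | source of all teams |
| $V^t$, $\lambda$ | potential target vertices and their number |
| $v_*$ | target vertex **(unknown)** |
| $B$, $k$ | blocked edges and a bound on their number **(unknown)** |
| $d_e$, $s_v$ | traveling cost of $e$ and search cost of $v$ |
| $L$, $S$ | numbers of teams and of senders |

The offline optimum, denoted by OPT, is the distance from $v_s$ to $v_*$ in $G-B$ plus $s_{v_*}$. It does not depend on $L$. A solution has competitive ratio $c$ on a class of instances if its cost is at most $c\cdot\mathrm{OPT}$ on each of them. For a randomized solution, the expected cost on each fixed instance is used.

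We review related work in Sec. 1.1 and state our contributions in Sec. 1.2. Complete communication is treated in Sec. 2 and limited communication in Sec. 3. Sec. 4 collects the results, and Sec. 5 lists open questions.

### 1.1 Previous studies

#### 1.1.1 Online routing with blocked edges

When the target is known and its search cost is zero, the $k$-ORSP becomes the $k$-Canadian Traveler Problem ($k$-CTP), which goes back to Papadimitriou and Yannakakis (1991) and Bar-Noy and Schieber (1991). For one traveler, Westphal (2008) proved that the optimal deterministic ratio is $2k+1$ and that no randomized solution has a ratio below $k+1$. Better ratios are possible on special graphs. For example, Bergé et al. (2026) obtained the tight order $\sqrt{k}$ on unit-weighted solid grids.

The closest works to ours concern the multi-agent $k$-CTP. Zhang et al. (2013) introduced this problem and proved the deterministic lower bound $2\lfloor k/L\rfloor+1$ under complete communication. Shiri and Salman (2017, 2019) gave optimal deterministic and randomized solutions for graphs whose source–destination paths are edge-disjoint. Nguyen and Akella (2026) studied a ground vehicle assisted by an aerial scout, and their competitive bounds also concern disjoint paths. On such graphs, different teams can be sent along routes that no single blockage affects together. We are not aware of an earlier solution that achieves a speedup linear in $L$ on general graphs of polynomial size.

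#### 1.1.2 Online searching and collective exploration

Competitive search for a target in a known, intact graph was studied by Koutsoupias et al. (1996) and Angelopoulos and Lidbetter (2020). In collective tree exploration, $L$ agents must visit every vertex of an unknown tree. Dynia et al. (2007) proved a lower bound of $\Omega(\log L/\log\log L)$ for that problem, and our Lemma 2.2 is in the same spirit. Brass et al. (2011) and Cosson and Massoulié (2024) obtained exploration times of $2n/L$ plus an overhead depending on $L$ and the depth of the tree. Our guarantee has a similar form. However, the work to be divided here is the discovery of the blockages, which may be far smaller than the exploration of the network.

#### 1.1.3 Related techniques

Kumabe and Yoshida (2023) construct near-shortest paths that are stable under small changes of the edge weights, by recursively sampling a vertex near the middle of the path. We use a midpoint recursion of this kind. We need stability under edge deletions, which can hold only in an amortized sense. To obtain it, we choose the midpoints by exponential weights whose scale is proportional to the length of the subpath. This idea is borrowed from multiscale entropic methods for metrical task systems (Bubeck et al. 2021; Coester and Lee 2019). Our rounding procedure adapts the binary grouping of updates of Bentley and Saxe (1980).

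### 1.2 Our contributions

Our main result is a deterministic solution for complete communication (Algorithm 1). For every $\varepsilon\in(0,1]$, its competitive ratio on every instance is at most

$$(2+\varepsilon)\,\frac{k+\lambda-1}{L}+O\!\left(\varepsilon^{-5}\log^4\frac n\varepsilon\right),$$

where the hidden constant is absolute (Theorem 2.1). In particular, the additive term does not depend on $L$, $k$, $\lambda$ or the costs.

No deterministic solution has a ratio below $2\lceil (k+\lambda)/L\rceil-1$ (Lemma 2.1), and the additive term cannot be replaced by $o(\log n/\log\log n)$ (Lemma 2.2). Hence the optimal deterministic ratio on graphs with at most $n$ vertices is $(2+o(1))(k+\lambda)/L$, provided that $n\ge k+\lambda+2$ and $(k+\lambda)/L$ grows faster than $\log^4 n$ (Corollary 2.1).

For limited communication, let $\rho=\min\{(k+\lambda)/S,\ k+\lambda/L\}$. We prove a lower bound of $\Omega(\rho/\log 2L)$ for randomized solutions (Lemma 3.2) and give a deterministic solution with ratio $O(\rho+\log^4 n)$ (Theorem 3.1).

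## 2 Online solutions with complete communication

We first prove two lower bounds, one for each term of our guarantee. We then develop the solution and analyze it.

### 2.1 Lower bounds

The first bound combines the standard arguments of Zhang et al. (2013) and Shiri and Tozan (2022).

**Lemma 2.1** *There is a graph with $k+\lambda+2$ vertices on which every deterministic solution has competitive ratio at least $2\lceil (k+\lambda)/L\rceil-1$, and every randomized solution has competitive ratio at least $\max\{k+1,\lambda\}/(2L)$.*

*Proof* Let $V^t=\{v_1,\dots,v_\lambda\}$, with zero search costs. Join $v_s$ by edges of cost 1 to the $k+\lambda$ vertices $u_1,\dots,u_{k+1},v_2,\dots,v_\lambda$, which we call entries. Join each $u_i$ to $v_1$ by an edge of cost 0. Exactly one of these zero-cost edges will be open. Thus $\mathrm{OPT}=1$, and a team needs time 2 to move between two entries. Consequently, the $j$th distinct entry is reached no earlier than time $2\lceil j/L\rceil-1$.

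Against a deterministic solution, the adversary blocks $(u_i,v_1)$ for the first $k$ vertices $u_i$ that are reached, breaking ties arbitrarily. It places the target at the entry reached last, or at $v_1$ if that entry is some $u_i$. This gives the first bound.

For the second bound we use the principle of Yao (1977) with two distributions. In one, $v_*=v_1$ and the open edge is uniform among $m=k+1$ alternatives. In the other, the open edge is fixed and $v_*$ is uniform among $m=\lambda$ alternatives. A deterministic solution tries the alternatives in a fixed order until it succeeds. The $j$th is tried no earlier than time $2\lceil j/L\rceil-1\ge j/L$. The expected cost is therefore at least $m/(2L)$. □

The next lemma shows that the ratio can be unbounded even when there are at least as many teams as blockages and the graph has polynomial size.

**Lemma 2.2** *For every sufficiently large $L$, there is a graph with $O(L^2)$ vertices and $\lambda=1$ on which every deterministic solution has competitive ratio $\Omega(\log L/\log\log L)$ against at most $L$ blockages.*

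*Proof* Let $m$ be the largest integer such that $mb\le\log_2L$, where $b=\lceil3\log_2 m\rceil$. Then $m=\Theta(\log L/\log\log L)$. Take $A=\lfloor mL/2^b\rfloor+1$ complete binary trees of depth $mb$ with zero-cost edges. Join every root to $v_*$ at cost 0 and every leaf to $v_s$ at cost 1. The search cost is 0. The graph has $O(L^2)$ vertices.

The adversary keeps one marked vertex in each *surviving* tree. Initially all trees survive and their roots are marked. Just before time $j$, for $j=1,\dots,m$, it considers the teams that will arrive at a leaf from $v_s$ during $[j,j+1)$. These teams have already left $v_s$, so their destination leaves are known. In each surviving tree, it examines the $2^b$ vertices that lie $b$ levels below the mark.

- If the subtree of one of them contains no destination leaf, the mark is moved down to that vertex. The $b$ edges that branch off the path traveled by the mark are blocked.
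- Otherwise, the edge from the mark toward $v_*$ is blocked and the tree is discarded.

By induction, before time $j+1$ no team visits $v_*$, or any vertex on or above a current mark or in its subtree. The adversary therefore blocks only edges that have not been observed.

A tree is discarded only if at least $2^b$ teams are heading for it. At most $mL/2^b<A$ trees are discarded in total, so some tree survives and $\mathrm{OPT}=1$. The solution pays at least $m+1$. Every tree vertex retains an open path to a leaf or to $v_*$, so the graph stays connected. Finally, the number of blockages is at most $Amb\le Lb/m+mb$, which is at most $L$ for large $L$. □

### 2.2 Deterministic solution for the $(k,L)$-ORSP

The solution has three parts. We maintain a fractional flow along near-shortest routes that changes little as blockages are disclosed. We round it online to an integral flow of value $L$. The teams then follow the integral flow. The rounding may leave flow on a blocked edge, but after a short time it leaves at most one unit. As a result, each blockage holds up essentially one team.

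#### 2.2.1 Reduction to a known destination

Construct $G^+$ from $G$ by adding a vertex $t$ and, for each $v\in V^t$, a vertex $v'$, an edge $(v,v')$ of cost $s_v$, and an edge $(v',t)$ of cost 0. Let

$$B^+=B\cup\{(v',t):v\in V^t\setminus\{v_*\}\}.$$

The graph $G^+$ has $\nu\le 2n$ vertices, and $|B^+|\le K:=k+\lambda-1$. Moreover, $G^+-B^+$ is connected, and its distance from $v_s$ to $t$ is OPT.

A team in $G$ can simulate a team in $G^+$. It simulates the move from $v$ to $v'$ by searching $v$, which reveals whether $(v',t)$ is blocked. It simulates the move back by waiting. When a simulated team first reaches $t$, the target has been detected. It therefore suffices to bring one team to $t$, and we work in $G^+$ for the rest of Sec. 2.

#### 2.2.2 A stable fractional flow

In this subsection and the next, each edge $e$ has a positive integer length $w_e$. Each edge gives two opposite arcs.

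**Definition 2.1** A *flow* is a real function $x$ on the arcs with $x(u,v)=-x(v,u)$. Its *net outflow* at $v$ is $\sum_u x(v,u)$, and its *norm* is $\|x\|=\sum_{e=\{u,v\}}w_e|x(u,v)|$. It has *value* $L$ if its net outflow is $L$ at $v_s$, $-L$ at $t$, and 0 elsewhere. For an arc $a$, we write $\chi_a$ for the flow of one unit along $a$.

Fix an integer $H\ge1$. An edge set $F$ is *feasible* if $G^+-F$ contains a path from $v_s$ to $t$ of $w$-length at most $H$. Let $J=\lfloor\log_2H\rfloor+1$ and $N=\nu^2(H+1)^2$.

**Lemma 2.3** *To each feasible set $F$ one can assign a flow $x_F$ of value 1 that vanishes on $F$ and has $\|x_F\|\le H$, so that every chain $F_0\subseteq F_1\subseteq\dots\subseteq F_r$ of feasible sets satisfies*

$$\sum_{i=1}^r\|x_{F_i}-x_{F_{i-1}}\|\le 2J^2H\ln N .$$

*Proof* A *task* is a triple $\alpha=(u,v,\ell)$ consisting of two vertices and an integer $0\le\ell\le H$. For $u\ne v$, a *split* $c$ of $\alpha$ consists of an arc $a=(y,z)$ and integers $0\le \ell_1,\ell_2\le\ell/2$ with $\ell_1+w_a+\ell_2\le\ell$. Its subtasks are $\alpha_1=(u,y,\ell_1)$ and $\alpha_2=(z,v,\ell_2)$. A task has at most $N$ splits, and it has none if $\ell=0$. Let $J(\ell)$ be the number of binary digits of $\ell$, with $J(0)=0$. Every split satisfies $J(\ell_1),J(\ell_2)\le J(\ell)-1$.

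*Construction.* For any edge set $F$, we define a potential $\Phi_F(\alpha)$ by recursion on $\ell$. When the potential is finite, we also define a flow $x_F(\alpha)$. If $u=v$, both are zero.

Suppose that $u\ne v$. For a split $c$, put $\Phi_F(c)=\infty$ if the edge of $a$ is in $F$, and $\Phi_F(c)=\Phi_F(\alpha_1)+\Phi_F(\alpha_2)$ otherwise. If no split has finite potential, put $\Phi_F(\alpha)=\infty$. Otherwise, put

$$\Phi_F(\alpha)=-\ell\ln\Big(\frac1N\sum_c e^{-\Phi_F(c)/\ell}\Big),\qquad p_F(c)=\frac1N\,e^{(\Phi_F(\alpha)-\Phi_F(c))/\ell}.$$

Then $p_F$ is a probability distribution on the splits of finite potential. For these splits, define

$$x_F(c)=x_F(\alpha_1)+\chi_a+x_F(\alpha_2),\qquad x_F(\alpha)=\sum_c p_F(c)\,x_F(c).$$

By induction, potentials are non-negative and do not decrease when $F$ grows. Also by induction, each of $x_F(c)$ and $x_F(\alpha)$ sends one unit from $u$ to $v$, vanishes on $F$, and has norm at most $\ell$.

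*The potential is small.* We claim that if $G^+-F$ contains a path from $u$ to $v$ of length at most $\ell$, then

$$\Phi_F(\alpha)\le J(\ell)\,\ell\ln N. \tag{1}$$

This is clear for $u=v$. Otherwise, take an edge that contains the midpoint of the path, and let $\ell_1,\ell_2$ be the lengths of the parts before and after this edge. This defines a split $c$. Keeping only its term in the sum and applying induction gives

$$\Phi_F(\alpha)\le\ell\ln N+\Phi_F(c)\le \ell\ln N+(J(\ell)-1)(\ell_1+\ell_2)\ln N,$$

which proves (1).

*The potential pays for changes.* Let $F\subseteq F'$ and $\Phi_{F'}(\alpha)<\infty$. Write $\Delta(\cdot)=\Phi_{F'}(\cdot)-\Phi_F(\cdot)\ge0$. We claim that

$$\|x_{F'}(\alpha)-x_F(\alpha)\|\le 2J(\ell)\,\Delta(\alpha). \tag{2}$$

Again we may assume $u\neq v$ and use induction on $\ell$. Write $p=p_F$ and $p'=p_{F'}$. The support of $p'$ is contained in that of $p$, and on the support of $p'$ we have

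$$\ell\ln\frac{p'(c)}{p(c)}=\Delta(\alpha)-\Delta(c). \tag{3}$$

Average (3) with respect to $p'$. Since relative entropy is non-negative, we obtain $\sum_cp'(c)\Delta(c)\le\Delta(\alpha)$.

Since $\Delta(c)\ge0$, (3) also gives $p(c)\ge p'(c)e^{-\Delta(\alpha)/\ell}$. Hence

$$\sum_c|p'(c)-p(c)|=2\sum_c\max\{p'(c)-p(c),0\}\le2\big(1-e^{-\Delta(\alpha)/\ell}\big)\le\frac{2\Delta(\alpha)}{\ell}.$$

Now write

$$x_{F'}(\alpha)-x_F(\alpha)=\sum_{c:\,p'(c)>0}p'(c)\big(x_{F'}(c)-x_F(c)\big)+\sum_{c:\,p(c)>0}\big(p'(c)-p(c)\big)x_F(c).$$

By induction, the first sum has norm at most $2(J(\ell)-1)\sum_cp'(c)\Delta(c)\le2(J(\ell)-1)\Delta(\alpha)$. The second has norm at most $\ell\cdot 2\Delta(\alpha)/\ell$. This proves (2).

Finally, let $x_F=x_F(\alpha)$ for $\alpha=(v_s,t,H)$. Along a chain of feasible sets, the right-hand sides of (2) telescope. By (1), their sum is at most $2J\cdot JH\ln N$. □

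#### 2.2.3 Online rounding

We use the integrality theorem for minimum-cost flows: with integer supplies and integer lower and upper capacities, a feasible problem has an integral optimal solution (Ahuja et al. 1993).

Let $y$ be a flow whose net outflows are integers. Orient each edge so that $y$ is non-negative on it, and apply the theorem with costs $w$ and capacities $\lfloor y\rfloor$ and $\lceil y\rceil$. We obtain an integral flow $[y]$ with the same net outflows as $y$, such that

$$\lfloor y(a)\rfloor\le[y](a)\le\lceil y(a)\rceil\ \text{ for every arc }a,\qquad \|[y]\|\le\|y\|. \tag{4}$$

Rounding each new flow from scratch could turn small changes into large ones. Rounding each change separately would let the errors accumulate. We therefore round the changes in blocks.

**Lemma 2.4** *Let $Q=2^\theta$ for an integer $\theta\ge0$. Suppose that flows $g_0,\dots,g_T$ of value $L$ are presented one at a time. On receiving $g_\tau$, one can construct an integral flow $f_\tau$ of value $L$ so that the following hold.*

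*(a) We have $\|f_0\|\le\|g_0\|$ and*

$$\sum_{\tau=1}^T\|f_\tau-f_{\tau-1}\|\le2\Big(\frac TQ+\theta\Big)\sum_{\tau=1}^T\|g_\tau-g_{\tau-1}\|.$$

*(b) Suppose that $g_\tau$ vanishes on an edge $e$ for all $\tau\ge\tau_e$. Then $|f_\tau|\le\theta+2$ on $e$ for all $\tau\ge\tau_e$. Moreover, $e$ has an orientation $a$, independent of $\tau$, such that $f_\tau(a)\in\{0,1\}$ for all $\tau\ge\tau_e+Q$. If $\tau_e=0$, every $f_\tau$ vanishes on $e$.*

*Proof* For $\tau\ge1$, let $\mathrm{low}(\tau)$ be the largest power of two dividing $\tau$. Put $\pi(\tau)=0$ if $Q$ divides $\tau$, and $\pi(\tau)=\tau-\mathrm{low}(\tau)$ otherwise. Define

$$f_0=[g_0],\qquad r_\tau=[g_\tau-g_{\pi(\tau)}],\qquad f_\tau=f_{\pi(\tau)}+r_\tau .$$

Each $r_\tau$ has zero net outflow everywhere, so $f_\tau$ has value $L$. Let $C(\tau)$ be the set of positive terms of the sequence $\tau,\pi(\tau),\pi(\pi(\tau)),\dots$. Then $f_\tau=f_0+\sum_{i\in C(\tau)}r_i$ and $|C(\tau)|\le\theta+1$.

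(a) We have $i\in C(\tau)$ exactly when $i\le\tau<i+\min\{Q,\mathrm{low}(i)\}$. Each $r_i$ thus enters the sum once and leaves it at most once. Therefore

$$\sum_{\tau=1}^T\|f_\tau-f_{\tau-1}\|\le2\sum_{i=1}^T\|r_i\|\le2\sum_{i=1}^T\ \sum_{\pi(i)<j\le i}\|g_j-g_{j-1}\|.$$

Fix $j$. The condition $\pi(i)<j\le i$ holds for at most $T/Q$ multiples $i$ of $Q$. For each of the $\theta$ values of $\mathrm{low}(i)$ below $Q$, it holds for at most one $i$. This proves (a).

(b) The difference $f_\tau-g_\tau$ is a sum of at most $\theta+2$ rounding errors, each of absolute value at most 1 on $e$. This gives the first assertion. The last assertion follows directly from (4).

For the second assertion, choose the orientation $a$ so that $f_0(a)=\lceil g_0(a)\rceil$. This is possible because reversing an arc exchanges rounding down and rounding up. Let $\tau\ge\tau_e+Q$ and $i_0=Q\lfloor\tau/Q\rfloor$, so that $i_0>\tau_e$. Every $i\in C(\tau)$ other than $i_0$ has $\pi(i)\ge i_0$, and hence $r_i(a)=0$. Also, $r_{i_0}(a)$ is a rounding of $-g_0(a)$. It follows that

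$$f_\tau(a)=\lceil g_0(a)\rceil+r_{i_0}(a)\in\{0,1\}. \qquad\square$$

#### 2.2.4 The Stable-Flow-Search algorithm

We call our solution the *Stable-Flow-Search* (SFS) algorithm. Given $\varepsilon\in(0,1]$, it uses the integer parameters

$$\mu=\lceil14/\varepsilon\rceil,\quad \theta=\lceil\log_2\nu\rceil,\quad Q=2^\theta,\quad\sigma=Q(\theta+2),\quad\Lambda=\mu\sigma,\quad H=\mu^2\sigma .$$

Note that $\sigma\ge\nu$. At any moment, $F$ denotes the set of blocked edges of $G^+$ seen so far.

The SFS works in *phases*. At the start of a phase, let $D>0$ be the cost of a cheapest path from $v_s$ to $t$ in $G^+-F$. For the whole phase, set

$$\beta=\frac D{H-2\sigma},\qquad w_e=\lfloor d_e/\beta\rfloor+1. \tag{5}$$

Time is divided into *steps* of duration $\beta$. A team crossing $e$ waits at its far end so that the crossing takes exactly $w_e$ steps. The phase lasts as long as $F$ is feasible for $w$ and $H$.

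A phase consists of *rounds*, each starting with all teams at $v_s$. Within a round, let $F_\tau$ be the set $F$ at step $\tau$, including the observations of teams that arrive at that step. Let $h(v)$ be the $w$-distance from $v$ to $t$ in $G^+-F_0$, and let $\delta=h(v_s)$.

**Definition 2.2** The *reduced length* of an arc $a=(v,u)$ of $G^+-F_0$ is $\gamma(a)=w_a+h(u)-h(v)$. It satisfies $0\le\gamma(a)\le2w_a$. The *delay* of a team in a round is the sum of the reduced lengths of the arcs assigned to it, plus the number of steps at which it was ordered to wait. A team is *active* while its delay is less than $\Lambda$, and *retired* afterwards.

The flow $z$ in Algorithm 1 records the arcs assigned in the current round. Thus $f_\tau-z$ describes the travel that remains to be done. It may send teams back along edges they have already crossed.

**Algorithm 1: SFS algorithm**

```
Input: G+, v_s, t, edge costs, L, ε.
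Stop as soon as a team reaches t.

 1: while G+ − F has a zero-cost path from v_s to t do
 2:     send a team along it; if it is stopped, bring it back
 3: repeat                                                  ▷ a phase
 4:     compute D, β and w by (5)
 5:     while F is feasible do                              ▷ a round
 6:         compute h; set z = 0 and set all delays to 0
 7:         for τ = 0, 1, 2, ... while some team is active do
 8:             if F_τ is not feasible then go to line 17
 9:             g_τ = L · x_{F_τ}                           ▷ Lemma 2.3
10:             compute f_τ from g_0, ..., g_τ              ▷ Lemma 2.4
11:             for each active team not engaged in a crossing, in turn, do
12:                 if an open arc a leaving its vertex has f_τ(a) − z(a) > 0 then
13:                     assign a to the team; add χ_a to z and γ(a) to its delay
14:                     if the team is still active, it starts crossing a
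15:                 else
16:                     the team waits one step; add 1 to its delay
17:         all teams finish their crossings and retrace their walks to v_s
```

A team that retires in line 13 does not cross its last assigned arc, although that arc is recorded in $z$. A retired team stays where it is until line 17.

The SFS uses a number of arithmetic operations and evaluations of $\exp$ and $\ln$ that is polynomial in $n$, $L$ and $1/\varepsilon$. Indeed, $H=O(\varepsilon^{-2}n\log n)$, the flow $x_F$ is computed by dynamic programming over $\nu^2(H+1)$ tasks, and each rounding is one minimum-cost flow computation. The analysis below bounds the numbers of phases, rounds and steps.

### 2.3 Competitive ratio of the SFS

By (5), every simple path $P$ of cost $d(P)$ satisfies

$$d(P)/\beta\le w(P)\le d(P)/\beta+\sigma . \tag{6}$$

Hence $F$ is feasible at the start of each phase, and in every round

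$$H-2\sigma\le\delta\le H. \tag{7}$$

Call a round *complete* if it ends because all teams have retired. A round that is not complete either reaches $t$ or ends the phase. The next lemma says that a complete round discloses almost $L$ blockages unless the fractional flow changes substantially.

**Lemma 2.5** *Every round takes time at most $2D\mu/(\mu-2)$. Consider a complete round with last step $T$, and let*

$$j=|F_T\setminus F_0|,\qquad M=\sum_{\tau=1}^T\|x_{F_\tau}-x_{F_{\tau-1}}\|.$$

*Then*

$$1-\frac2\mu\le\Big(1+\frac1\mu\Big)\frac jL+12\mu^3(\theta+2)\frac MH. \tag{8}$$

*Proof* The terms $h(u)-h(v)$ telescope along a walk. An active team that is ready at vertex $v$ at step $\tau$ therefore has delay $\tau+h(v)-\delta$. Since this delay lies in $[0,\Lambda)$, we have

$$\delta-h(v)\le\tau<\delta-h(v)+\Lambda. \tag{9}$$

A team crosses an arc only if it will be active on arrival. All outward travel thus ends by step $H+\Lambda$, and the return takes no longer. The duration of the round is at most

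$$2(H+\Lambda)\beta=2D\,\frac{\mu^2+\mu}{\mu^2-2}\le2D\,\frac{\mu}{\mu-2}.$$

Now suppose that the round is complete. Then $T\le2H$, and the delays sum to at least $L\Lambda$. We bound the two sources of delay separately. Throughout, let $q=f_\tau-z$ denote the current remaining flow. It is integral. It vanishes on $F_0$, by Lemma 2.4(b) and because only open arcs are assigned.

*Delay from assigned arcs.* Define

$$\Psi=\sum_a\gamma(a)\max\{q(a),0\}\ge0,$$

where the sum is over the arcs of $G^+-F_0$. Initially $q=f_0$, which has value $L$. By Lemma 2.3, Lemma 2.4(a) and (7), the initial value is

$$\Psi=\|f_0\|-L\delta\le L(H-\delta)\le2L\sigma .$$

An arc $a$ is assigned only when $q(a)\ge1$, so its assignment lowers $\Psi$ by exactly $\gamma(a)$. Replacing $f_{\tau-1}$ by $f_\tau$ raises $\Psi$ by at most $2\|f_\tau-f_{\tau-1}\|$. To see this, note that $q$ increases on at most one arc $a$ of each edge, and $\gamma(a)\le2w_a$.

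By Lemma 2.4(a), the total reduced length of the assigned arcs is therefore at most

$$2L\sigma+4\Big(\frac TQ+\theta\Big)LM\le2L\sigma+12\mu^2(\theta+2)LM, \tag{10}$$

where we used $T/Q\le2H/Q=2\mu^2(\theta+2)$.

*Delay from waiting.* Define the *position* of a team, active or retired, as the head of its last assigned arc, or $v_s$ if it has none. At every vertex $v\ne t$, the net outflow of $q$ equals the number of teams with position $v$. This holds initially. It is preserved by each assignment, and by each update of $f_\tau$, since all these flows have value $L$.

Suppose that some teams are ordered to wait at $v$ at step $\tau$, and consider the moment when the last of them is processed. Every open arc leaving $v$ has $q\le0$. Every blocked edge at $v$ has been seen, so it belongs to $F_\tau$, and $z$ vanishes on it. The number of teams waiting at $v$ at this step is thus at most

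$$\sum_{u:\ \{v,u\}\in F_\tau\setminus F_0}\max\{f_\tau(v,u),0\}.$$

Charge these waits to the edges in the sum, giving each edge at most its own term.

Fix $e\in F_T\setminus F_0$, and let $\tau_e$ be the first step with $e\in F_{\tau_e}$. From that step on, $g_\tau$ vanishes on $e$, so Lemma 2.4(b) applies. During the first $Q$ steps starting at $\tau_e$, the edge is charged at most $\theta+2$ per step, and so at most $\sigma$ in total. Afterwards it is charged at most 1 per step, and always from the same end-vertex. By (9), active teams can wait at that vertex during at most $\Lambda$ steps. The total delay from waiting is therefore at most

$$j(\Lambda+\sigma). \tag{11}$$

Combining (10) and (11) gives

$$L\Lambda\le2L\sigma+12\mu^2(\theta+2)LM+j(\Lambda+\sigma).$$

Dividing by $L\Lambda$ and using $\Lambda=\mu\sigma=H/\mu$ yields (8). □

**Theorem 2.1** *For the $(k,L)$-ORSP with complete communication and every $\varepsilon\in(0,1]$, the competitive ratio of the SFS on graphs with $n$ vertices is at most*

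$$(2+\varepsilon)\,\frac{k+\lambda-1}L+O\!\left(\varepsilon^{-5}\log^4\frac n\varepsilon\right).$$

*Proof* Lines 1 and 2 take no time, and each unsuccessful attempt there discloses a new blockage. Afterwards $D>0$. Let $D_i$ be the value of $D$ in phase $i$, and let $K_i$ be the number of blockages first seen in that phase. Then $D_i\le\mathrm{OPT}$ and $\sum_iK_i\le K$.

The sets $F_\tau$ in the complete rounds of one phase form a chain of feasible sets. By Lemma 2.3, the quantities $M$ of these rounds sum to at most $2J^2H\ln N$. At most one round of the phase is not complete. Summing (8) and using $\mu/(\mu-2)\le7/6$, we find that phase $i$ has at most

$$\frac{\mu+1}{\mu-2}\cdot\frac{K_i}L+R$$

rounds, where $R=1+28\mu^3(\theta+2)J^2\ln N$.

A phase that does not reach $t$ makes $F$ infeasible, so it discloses a new blockage. There are thus at most $K+1$ phases, and the SFS reaches $t$.

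At the end of an unsuccessful phase $i$, every path from $v_s$ to $t$ in $G^+-F$ has $w$-length greater than $H$. By (6),

$$D_{i+1}\ge\beta(H-\sigma)=D_i\,\frac{\mu^2-1}{\mu^2-2}\ge(1+\mu^{-2})D_i .$$

Hence $\sum_iD_i\le(\mu^2+1)\,\mathrm{OPT}$. By the bound on the duration of a round in Lemma 2.5, the total time is at most

$$\left(\frac{2\mu(\mu+1)}{(\mu-2)^2}\cdot\frac KL+\frac{2\mu(\mu^2+1)}{\mu-2}\,R\right)\mathrm{OPT}.$$

Since $\mu\ge14$, the first coefficient satisfies

$$\frac{2\mu(\mu+1)}{(\mu-2)^2}=2+\frac{10\mu-8}{(\mu-2)^2}\le2+\frac{14}\mu\le2+\varepsilon .$$

Each of $\theta+2$, $J$ and $\ln N$ is $O(\log(n/\varepsilon))$. The second term is therefore $O(\varepsilon^{-5}\log^4(n/\varepsilon))$. □

**Corollary 2.1** *Let the parameters vary so that $n\ge k+\lambda+2$ and $(k+\lambda)/(L\log^4n)\to\infty$. Under complete communication, the optimal deterministic competitive ratio on graphs with at most $n$ vertices is $(2+o(1))(k+\lambda)/L$. The optimal randomized ratio is $\Theta((k+\lambda)/L)$.*

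*Proof* The lower bounds follow from Lemma 2.1. For the upper bound, apply Theorem 2.1 with $\varepsilon$ tending to zero sufficiently slowly. □

With $\lambda=1$ and zero search cost, these statements apply to the multi-agent $k$-CTP on general undirected graphs.

## 3 Online solutions with limited communication

We now assume that only $S$ teams are senders, where $1\le S\le L$. Two policies are available. The senders can run the SFS on their own, or all teams can divide the potential targets and ignore each other. These policies correspond to the two terms of

$$\rho=\min\Big\{\frac{k+\lambda}S,\ k+\frac\lambda L\Big\}.$$

We show that no solution improves on $\rho$ by more than a factor $O(\log 2L)$ in the worst case.

### 3.1 Lower bounds

**Definition 3.1** An *$(m,b)$-chain* has hubs $y_0,\dots,y_m$ and $m$ stages. Stage $i$ has $b$ middle vertices, each joined to $y_{i-1}$ at cost $1/m$ and to $y_i$ at cost 0. The chain is *damaged* by choosing one *good* middle vertex in each stage, independently and uniformly, and blocking the zero-cost edges of all other middle vertices.

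**Lemma 3.1** *Consider a deterministic group of teams that can enter a damaged $(m,b)$-chain only through $y_0$. Suppose that all its information about the good vertices comes from its own observations. The probability that it reaches $y_m$ after visiting at most $X$ distinct middle vertices is at most $(eX/(mb))^m$.*

*Proof* List the middle vertices in the order of their first visits, breaking ties by a fixed rule. A hub $y_i$ with $i\ge1$ can first be reached only through the good vertex of stage $i$. All observations are therefore determined by which of the listed vertices are good.

A run that reaches $y_m$ lists all $m$ good vertices. Given their positions in the list, we can simulate the run and recover the good vertices. Hence at most $\binom{\lfloor X\rfloor}{m}\le(eX/m)^m$ of the $b^m$ possible choices lead to success. □

**Lemma 3.2** *Under limited communication, every randomized solution has competitive ratio $\Omega(\rho/\log 2L)$ on graphs with $O(\lambda(k+\log 2L))$ vertices.*

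*Proof* Let $m=\lceil\log_2(4L)\rceil$ and $b=\lfloor k/m\rfloor+1$. Take $\lambda$ disjoint $(m,b)$-chains, and join the first hub of each to $v_s$ at cost 1. The last hubs are the potential targets and have search cost 0. Choose one chain uniformly, place the target at its last hub, and damage this chain only. There are $m(b-1)\le k$ blockages, the graph stays connected, and $\mathrm{OPT}=2$.

By Yao's principle, it suffices to bound the expected cost of a deterministic solution. By time $T$, one team visits at most $mT$ middle vertices of the damaged chain. We use this fact in two ways.

First, let $T_1=b/(12S)$ and condition on the choice of the chain. The senders together with any one team form a group of at most $2S$ teams to which Lemma 3.1 applies. This group reaches the target by time $T_1$ with probability at most

$$(2eST_1/b)^m\le2^{-m}\le\frac1{4L}.$$

By a union bound over the teams, the target is detected by time $T_1$ with probability at most $1/4$.

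Second, let $T_2=\min\{\lambda/(4S),\ b/6\}$. Consider the run of the senders up to time $T_2$ in which they observe no blockage and no target. In this run they enter at most $ST_2\le\lambda/4$ chains. With probability at least $3/4$, the damaged chain is not among these. Condition on any such chain. Up to time $T_2$, the senders then follow this fixed run, so their messages do not depend on the good vertices. Lemma 3.1 applies to each receiver alone and bounds its success probability by

$$(eT_2/b)^m\le\frac1{4L}.$$

The target is thus detected by time $T_2$ with probability at most $1/4+1/4$.

It follows that the competitive ratio is at least $\max\{T_1,T_2\}/4$. By Lemma 2.1 it is also at least $\lambda/(2L)$. Since $b>k/m$, the ratio is

$$\Omega\left(\frac1m\Big(\frac kS+\min\Big\{\frac\lambda S,\,k\Big\}+\frac\lambda L\Big)\right).$$

The inner sum is at least $(k+\lambda)/S$ if $\lambda/S\le k$, and at least $k+\lambda/L$ otherwise. In both cases it is at least $\rho$. □

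### 3.2 Deterministic solution for limited communication

We use Theorem 2.1 of Shiri and Tozan (2022). It states that their single-team Lowest-Cost-Search (LCS) algorithm, which does not need to know $k$, has competitive ratio $2(k+\lambda)-1$ with $k$ blockages and $\lambda$ potential targets.

**Theorem 3.1** *Under limited communication, there is a deterministic solution with competitive ratio $O(\rho+\log^4n)$ on graphs with $n$ vertices.*

*Proof* If $L=1$, use the LCS. Otherwise, let $\lceil S/2\rceil$ senders run the SFS with $\varepsilon=1$, using only each other's observations. By Theorem 2.1, they detect the target within time $O((k+\lambda)/S+\log^4n)\cdot\mathrm{OPT}$.

At the same time, divide $V^t$ as evenly as possible among the remaining $L'\ge L/3$ teams. Each runs the LCS on its own share and stops if the share is exhausted. The team whose share contains $v_*$ detects the target within time

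$$\big(2(k+\lceil\lambda/L'\rceil)-1\big)\,\mathrm{OPT}=O(1+k+\lambda/L)\cdot\mathrm{OPT}.$$

The cost of the solution is at most the smaller of the two times. □

The second policy uses no messages, and the lower bound for $S=1$ also applies when there is no sender. Thus, without any communication, the optimal ratio is $1+k+\lambda/L$ up to a factor $O(\log 2L)$.

## 4 Summary of competitive analysis results

Table 2 lists the lower bounds (LB) and upper bounds (UB). All upper bounds are attained by deterministic solutions that do not know $k$. All lower bounds hold on graphs whose size is polynomial in $k$, $\lambda$ and $L$. In addition, Lemma 2.2 shows that a deterministic guarantee of the form $O((k+\lambda)/L)+o(\log n/\log\log n)$ is impossible.

**Table 2** Summary of results, where $\rho=\min\{(k+\lambda)/S,\ k+\lambda/L\}$

| Communication | LB | UB |
|---|---|---|
| Complete | $2\lceil(k+\lambda)/L\rceil-1$ (deterministic); $\max\{k+1,\lambda\}/(2L)$ (randomized) | $(2+\varepsilon)(k+\lambda-1)/L+O(\varepsilon^{-5}\log^4(n/\varepsilon))$ |
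| Limited | $\Omega(\rho/\log 2L)$ (randomized) | $O(\rho+\log^4n)$ |
| None | $\Omega((k+\lambda/L)/\log 2L)$ (randomized) | $2(k+\lceil\lambda/L\rceil)-1$ |

For one team, a blocked edge and an additional potential target have the same worst-case price. With several teams, their prices depend on communication. The work caused by the potential targets can be divided without any messages. Dividing the work caused by the blockages by more than a logarithmic factor requires, in the worst case, teams that report what they see.

## 5 Conclusions and future research

We showed that $L$ teams with a common source and complete communication can share the work of online routing and searching almost evenly on any undirected network. Overlap between routes costs only a factor arbitrarily close to one and an additive polylogarithmic term. This determines the optimal deterministic ratio, including its leading constant, in the range of Corollary 2.1. We also determined the effect of limited communication up to a logarithmic factor and the same additive term.

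Several questions remain open. The additive term lies between $\Omega(\log n/\log\log n)$ and $O(\log^4n)$ for fixed $\varepsilon$. Its constant in our analysis is large, so the guarantee is asymptotic. We have not determined the leading constant for randomized solutions, and in particular we do not settle the single-team randomized question of Shiri and Tozan (2022). Finally, it would be useful to know whether a comparable speedup is possible when teams can exchange information only by meeting.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) Network Flows: Theory, Algorithms, and Applications. Prentice Hall

Angelopoulos S, Lidbetter T (2020) Competitive search in a network. Eur. J. Oper. Res. 286:781–790

Bar-Noy A, Schieber B (1991) The Canadian Traveller Problem. In: Proc. 2nd ACM-SIAM Symposium on Discrete Algorithms

Bentley JL, Saxe JB (1980) Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms 1:301–358

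Bergé P, Chernyshev V, Marin M, Pyrko A, Salaün L (2026) Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712

Brass P, Cabrera-Mora F, Gasparri A, Xiao J (2011) Multirobot tree and graph exploration. IEEE Trans. Robot. 27:707–717

Bubeck S, Cohen MB, Lee JR, Lee YT (2021) Metrical task systems on trees via mirror descent and unfair gluing. SIAM J. Comput. 50:909–923

Coester C, Lee JR (2019) Pure entropic regularization for metrical task systems. In: Proc. 32nd Conference on Learning Theory

Cosson R, Massoulié L (2024) Collective tree exploration via potential function method. In: Proc. 15th Innovations in Theoretical Computer Science Conference

Dynia M, Łopuszański J, Schindelhauer C (2007) Why robots need maps. In: Proc. 14th Colloquium on Structural Information and Communication Complexity

Koutsoupias E, Papadimitriou C, Yannakakis M (1996) Searching a fixed graph. In: Automata, Languages and Programming, 280–289. Springer

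Kumabe S, Yoshida Y (2023) Lipschitz continuous algorithms for graph problems. In: Proc. 64th IEEE Symposium on Foundations of Computer Science. arXiv:2211.04674

Nguyen N, Akella S (2026) Optimal UGV-UAV cooperative partitioning and inspection of shortest paths. arXiv:2604.25284

Papadimitriou C, Yannakakis M (1991) Shortest paths without a map. Theor. Comput. Sci. 84:127–150

Shiri D, Salman FS (2017) On the online multi-agent O–D k-Canadian Traveler Problem. J. Comb. Optim. 34:453–461

Shiri D, Salman FS (2019) Competitive analysis of randomized online strategies for the multi-agent k-Canadian Traveler Problem. J. Comb. Optim. 37:848–865

Shiri D, Tozan H (2022) Online routing and searching on graphs with blocked edges. J. Comb. Optim. 44:1039–1059

Westphal S (2008) A note on the k-Canadian Traveller Problem. Inf. Process. Lett. 106:87–89

Yao AC (1977) Probabilistic computations: Toward a unified measure of complexity. In: Proc. 18th Symposium on Foundations of Computer Science, 222–227

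Zhang H, Xu Y, Qin L (2013) The k-Canadian Travelers Problem with communication. J. Comb. Optim. 26:251–265
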